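# The reduction of compact metric games: the largest hereditary class of payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dufwenberg and Stegeman (2002) asked for classes of discontinuous games in which the iterated elimination of strictly dominated strategies (IESDS) is well behaved. We consider pure dominance, transfinite elimination, compact metric strategy sets and at most countably many players. Among the classes of payoff functions which contain the continuous ones and are closed under compact restrictions, we find the largest that guarantees a unique and nonempty maximal reduction. It is described by a single forbidden countable configuration, which we call a staircase. The main step is an existence theorem for qualitative games with compact Hausdorff strategy sets and transitive, possibly incomplete preferences satisfying two limit conditions.

## 1. INTRODUCTION

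Since the work of Bernheim [2] and Pearce [15], iterated elimination has been the standard way to derive the consequences of common knowledge of rationality. In a finite game, IESDS ends in a nonempty set, the maximal reduction, which does not depend on the order of elimination.

Both properties can fail in infinite games. Dufwenberg and Stegeman [5] proved that they hold for compact strategy sets and continuous payoffs. If each payoff is only upper semicontinuous in the player's own strategy, a nonempty maximal reduction is still unique, but every strategy may be eliminated. They left open the identification of wider classes in which the procedure is sound.

Patriche [13] took this problem to qualitative games, where preference correspondences replace payoffs. She obtained uniqueness from a transitivity condition, property $T$, together with convexity and majorization assumptions. Her nonemptiness theorem requires open lower sections. Further sufficient conditions appear in [14]. Apt [1], Chen, Long and Luo [3] and Luo, Qian and Qu [11] studied order independence for transfinite procedures. Crescenzi [4] characterized the games in which it does not matter whether deleted strategies may serve as dominators. These results on transfinite procedures allow the outcome to be empty. The nonemptiness theorems known to us rely on the compactness of the successive strategy sets, on a lattice structure, or on the existence of an equilibrium.

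We show that there is only one obstruction. Let $u(x,z)$ be the payoff of a player who chooses $x$ when the opponents' profile is $z$. A *staircase* of $u$ is a pair of sequences $(x_n)_{n\ge0}$, $(z_n)_{n\ge0}$ such that $x_n\to x_0$, $z_n\to z_0$ and

$$u(x_0,z_n)<u(x_1,z_n)<\dots<u(x_{n+1},z_n)\qquad\text{for every }n\ge0. \tag{1}$$

Thus the strategies keep improving, yet converge to the one from which they started. For compact metric strategy sets and at most countably many players, Theorem 3 says the following.

- If no player's payoff has a staircase, then transfinite IESDS has a unique and nonempty outcome. No continuity, measurability, boundedness or convexity is assumed.
- If a payoff has a staircase, then one of its countable compact restrictions, played against a suitable continuous opponent, gives a game that IESDS empties.

This solves the problem of [5] for conditions that are imposed on each payoff $u(x,z)$ separately, admit the continuous payoffs, and pass to compact restrictions.

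The difficult part is nonemptiness, which we prove for qualitative games (Theorem 2). Compactness of the surviving sets is not available, since every nonempty subset of $[0,1]$ is the outcome of a one-player game with a two-valued payoff. Nor is an equilibrium available, since the game of Sion and Wolfe [16] has no staircase and no mixed equilibrium. We also characterize the compact metric games all of whose compact restrictions are order independent (Theorem 1). Under one more closure assumption, we determine the classes in which $\omega$ rounds suffice (Theorem 4).

Several ideas come from earlier work. Undominated dominators are used to prove uniqueness in [5] and [1]. Our condition (T1) is a form of the $\omega$-transitivity studied by Smith [17] and Kukushkin [9], and Theorem 1 is a many-player counterpart of their results on choice from compact sets. The need for transfinite rounds was observed by Lipman [10]. Triangular patterns like (1) go back to Grothendieck's double limit criterion [7]. Closest in spirit is Holzman's characterization [8] of the hereditary minimax property of win-lose games by one forbidden subgame.

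Section 2 fixes the notation. Section 3 gives the definitions, examples and conditions, then the main results, and finally the preservation of maximal elements. Section 4 discusses the scope of the results.

## 2. PRELIMINARIES AND NOTATIONS

### 2.1. CHAINS AND FILTERS

A *strict order* $<$ is an irreflexive and transitive relation. A *chain* is a nonempty set totally ordered by it. A chain is *endless* if it has no greatest element.

Let $C$ be an endless chain in a topological space. A *cluster point* of $C$ is a point that belongs to $\operatorname{cl}\{c'\in C:c<c'\}$ for every $c\in C$. In a compact space every endless chain has one. In a metric space, if $p$ is a cluster point and $c\in C$, there is a sequence $c<c_1<c_2<\cdots$ in $C$ converging to $p$. Enlarging $<$ to another strict order changes neither the ordering of $C$ nor its cluster points.

All filters are proper. A filter *converges* to $z$ if it contains every neighborhood of $z$. We shall use the fact that the closure of a product is the product of the closures.

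### 2.2. QUALITATIVE GAMES

Let $I$ be a nonempty set of players. Throughout, each strategy set $G_i$ is a nonempty compact Hausdorff space, and $G_{-i}=\prod_{j\ne i}G_j$ has the product topology.

**Definition 1.** A *qualitative game* is a family $G=(G_i,P_i)_{i\in I}$, where $P_i:G_i\times G_{-i}\to2^{G_i}$ and $x\notin P_i(x,z)$ for all $(x,z)$. A profile $s$ is a *maximal element* if $P_i(s)=\emptyset$ for every $i$.

When the player is understood, we write $x\prec_z y$ for $y\in P_i(x,z)$. A strategic game is the case in which $x\prec_z y$ means $u_i(x,z)<u_i(y,z)$, and its maximal elements are its Nash equilibria. A *compact restriction* of a game is obtained by replacing the strategy sets by nonempty compact subsets.

Following [13], a pair of correspondences $(P_i,Q_i)$ has *property $T$* if $P_i(x,z)\subseteq Q_i(x,z)$ always, and $y\in P_i(x,z)$ implies $Q_i(y,z)\subseteq P_i(x,z)$. We say that $P_i$ has *open lower sections* if $\{(x,z):x\prec_z y\}$ is open for each $y$.

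**Definition 2.** A *payoff* is any function $u:X\times Z\to\mathbb R$, where $X$ and $Z$ are nonempty compact metrizable spaces. A *hereditary class* is a class $\mathcal D$ of payoffs which contains all continuous payoffs and is closed under restriction to products $X'\times Z'$ of nonempty compact subsets. A *game over* $\mathcal D$ is a strategic game with at most countably many players in which every $u_i:G_i\times G_{-i}\to\mathbb R$ belongs to $\mathcal D$.

## 3. GAME REDUCTION

### 3.1. DEFINITIONS

A *paring* of $G$ is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. It is *empty* if some $H_i$ is empty. All empty parings count as the same outcome. Inclusions and intersections are taken componentwise.

**Definition 3.** Let $H$ be a nonempty paring. A strategy $y\in G_i$ *dominates* $x\in G_i$ *on* $H$ if $x\prec_z y$ for every $z\in H_{-i}$. We denote by $U_i(H)$ the set of $x\in G_i$ that no member of $G_i$ dominates on $H$. We call $H$ *stable* if $H_i\subseteq U_i(H)$ for every $i$.

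Stable parings are nonempty by definition. Note that $H\subseteq H'$ implies $U_i(H)\subseteq U_i(H')$.

**Definition 4.** A *round* is a passage from a nonempty paring $H$ to a paring $H'\subseteq H$ in which each $x\in H_i\setminus H_i'$ is dominated on $H$ by some $y$. We write

i) $H\rightarrowtail H'$ if $y$ may be any member of $G_i$ (Milgrom and Roberts [12]);

ii) $H\to H'$ if $y$ is required to lie in $H_i$ (Dufwenberg and Stegeman [5]);

iii) $H\Rightarrow H'$ if $y$ is required to lie in $H_i'$ (Gilboa, Kalai and Zemel [6]).

**Definition 5.** Fix one of these types. A *reduction of length* $\gamma$ is the last term of a sequence $(R^\alpha)_{\alpha\le\gamma}$, indexed by ordinals, which starts at $G$, makes a round at each successor, and takes intersections at limits. It is *maximal* if it is empty or no round can delete anything from it.

Maximal reductions exist, since a strictly decreasing transfinite sequence of parings must stop.

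**Lemma 1.** *Let $H$ be a reduction of any type. Then $H$ contains every stable paring. If $H$ is nonempty, then $U_i(H)\subseteq H_i$ for every $i$.*

*Proof.* If a stable paring $S$ is contained in $R^\alpha$, then $S_i\subseteq U_i(R^\alpha)$, so $S\subseteq R^{\alpha+1}$. The first assertion follows by induction. For the second, a strategy outside $H_i$ was dominated on an earlier paring, and hence is dominated on $H$. $\square$

### 3.2. THE PROBLEMS OF ORDER DEPENDENCE AND EMPTINESS

Both of the following phenomena were observed in [5].

**Example 1.** A single player chooses $x\in[0,1]$, with $u(x)=x$ for $x<1$ and $u(1)=0$. Every strategy is dominated. Hence the empty set and all singletons are maximal $\to$-reductions.

**Example 2.** Let $G_1=\{x_0,x_1,\dots\}$ and $G_2=\{z_0,z_1,\dots\}$ consist of distinct points of metric spaces, with $x_k\to x_0$ and $z_n\to z_0$. Put

$$u_2(x_k,z_n)=\begin{cases}n/k^2&\text{if }1\le n\le k,\\0&\text{otherwise.}\end{cases}$$

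This function is continuous. Indeed, for $k\ge1$ the point $x_k$ is isolated, $u_2(x_k,\cdot)$ vanishes near $z_0$, and $|u_2(x_k,\cdot)|\le1/k$.

Let $u_1$ be any payoff satisfying (1). One choice is $u_1(x_k,z_n)=1-2^{-k}$ for $k\le n+1$ and $0$ otherwise, which is continuous in the player's own strategy. Then $x_{n+1}$ dominates $x_n$ against $\{z_m:m\ge n\}$, and $z_{n+1}$ dominates $z_n$ against $\{x_k:k\ge n+1\}$. Deleting $x_0,z_0,x_1,z_1,\dots$ in this order gives an empty $\Rightarrow$-reduction of length $\omega$.

### 3.3. CONDITIONS (T1) AND (T2)

Fix a player $i$. For a filter $\mathcal F$ on $G_{-i}$, write $x\prec_{\mathcal F}y$ if $\{z:x\prec_z y\}\in\mathcal F$. If every $\prec_z$ is transitive, then $\prec_{\mathcal F}$ is a strict order.

**Definition 6.** We consider the following conditions on $P_i$.

**(T1)** Each $\prec_z$ is transitive. If $p$ is a cluster point of an endless $\prec_z$-chain $C$, then $c\prec_z p$ for all $c\in C$.

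**(T2)** Let $\mathcal F$ converge to $z$, and let $p$ be a cluster point of an endless $\prec_{\mathcal F}$-chain $C$. If $p\prec_{\mathcal F}y$ and $p\prec_z y$, then $c\prec_{\mathcal F}y$ for all $c\in C$.

Condition (T2) allows $p$ to be worse than the members of the chain. It asks only that a strategy which beats $p$, both along the filter and at its limit, also beat the chain.

**Lemma 2.** *Suppose that $P_i$ satisfies (T1) and $H$ is a nonempty paring. For every chain of the relation of dominance on $H$, some $y\in U_i(H)$ equals or dominates each member of the chain. In particular, $U_i(H)\ne\emptyset$, and every strategy dominated on $H$ is dominated by a member of $U_i(H)$.*

*Proof.* Dominance on $H$ is a strict order contained in $\prec_z$ for each $z\in H_{-i}$. By (T1), any cluster point of an endless chain dominates all its members. So every chain has an upper bound. By Zorn's lemma, there is a maximal element at or above this bound. $\square$

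**Lemma 3.** *The preferences given by a payoff $u$ satisfy (T1) and (T2) if and only if $u$ has no staircase.*

*Proof.* Given a staircase, let $\mathcal F$ be generated by the tails of $(z_n)$. Then $\{x_n:n\ge1\}$ is an endless $\prec_{\mathcal F}$-chain with cluster point $x_0$. Applying (T2) with $z=z_0$ and $y=x_1$ would give $x_1\prec_{\mathcal F}x_1$. So (T2) fails.

Conversely, suppose that (T1) fails, so that $u(p,z)\le u(c,z)$ for some $c\in C$. Choose $c\prec_z x_1\prec_z x_2\prec_z\cdots$ converging to $p$. With $x_0=p$ and $z_n=z$ for all $n$, this is a staircase.

Suppose next that (T2) fails for $\mathcal F,z,C,p,y$ and $c\in C$. Then
$$B=\{z':u(y,z')\le u(c,z')\}$$
meets every member of $\mathcal F$. Put $x_0=p$, $x_1=y$ and $z_0=z$. Choose $c\prec_{\mathcal F}x_2\prec_{\mathcal F}x_3\prec_{\mathcal F}\cdots$ in $C$ converging to $p$. For each $n\ge1$ we can choose $z_n\in B$, within distance $1/n$ of $z$, such that
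$$u(p,z_n)<u(y,z_n)\le u(c,z_n)<u(x_2,z_n)<\dots<u(x_{n+1},z_n).$$
Together with $p\prec_z y$, these inequalities give a staircase. $\square$

The conditions cover preferences of quite different kinds.

**Lemma 4.** *Conditions (T1) and (T2) hold in each of the following cases.*

i) *$P_i$ has open lower sections, and $(P_i,Q_i)$ has property $T$ for some $Q_i$ with closed values.*

ii) *$P_i$ is given by a payoff $u$ which is upper semicontinuous in $x$, and all the sets $\{z:u(x,z)<u(y,z)\}$ are open.*

iii) *$P_i$ is given by a payoff with finitely many values.*

iv) *$P_i$ is given by a payoff on $X\times Z$, with $X\subseteq\mathbb R$, of the form*
$$u(x,z)=\begin{cases}f(x,z)&\text{if }x\ge a(z),\\g(x,z)&\text{if }x<a(z),\end{cases}$$
*where $a,f,g$ are continuous and $f,g$ are nonincreasing in $x$.*

*Proof.* i) Property $T$ implies transitivity. In (T1), take $c'\in C$ above $c$. The members of $C$ above $c'$ lie in the closed set $Q_i(c',z)$, so $p\in Q_i(c',z)\subseteq P_i(c,z)$.

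In (T2), the set $\{(x,z'):x\prec_{z'}y\}$ is a neighborhood of $(p,z)$. It therefore contains $\{c'\}\times N$ for some $c'\in C$ above $c$ and some neighborhood $N$ of $z$. Hence $c\prec_{\mathcal F}c'\prec_{\mathcal F}y$.

In the other cases, by Lemma 3, it suffices to rule out a staircase.

ii) Openness and (1) give $u(x_n,z_0)\le u(x_{n+1},z_0)$ for all $n$. Upper semicontinuity then gives $u(x_1,z_0)\le u(x_0,z_0)$, contrary to (1).

iii) The inequalities (1) require infinitely many values.

iv) The $x_n$ are distinct, so infinitely many lie strictly on one side of $a(z_0)$. Any two of these lie on the same side of $a(z_m)$ for large $m$. By (1) and monotonicity, they form a subsequence decreasing to $x_0$. For $x_n$ in this subsequence and large $m$, the inequality $u(x_0,z_m)<u(x_n,z_m)$ forces $x_0<a(z_m)\le x_n$. Hence $a(z_0)=x_0$, and $u$ is continuous at $(x,z_0)$ for $x\ne x_0$. Along the subsequence,
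$$u(x_1,z_0)\le u(x_n,z_0)=f(x_n,z_0)\longrightarrow f(x_0,z_0)=u(x_0,z_0),$$
again contrary to (1). $\square$

Case iv) includes contribution games for a threshold public good. It also includes first-price and all-pay auctions with finitely many bidders in which a tie for the highest bid counts as a win.

### 3.4. THE MAIN RESULTS

We begin with order independence.

**Theorem 1.** *Let $G$ be a qualitative game.*

a) *If every $P_i$ satisfies (T1), then all maximal reductions of all three types coincide. The common outcome is the largest stable paring if a stable paring exists, and is empty otherwise.*

b) *Suppose that the strategy sets are metrizable. Then every compact restriction of $G$ has a unique maximal $\to$-reduction if and only if every $P_i$ satisfies (T1).*

*Proof.* a) Let $N$ be a nonempty maximal reduction. If $x\in N_i$ were dominated on $N$, Lemmas 1 and 2 would provide a dominator in $N_i\setminus\{x\}$. Deleting $x$ alone would then be a round of each type. So $N$ is stable, and by Lemma 1 it is the largest stable paring. By the same lemma, no reduction is empty if a stable paring exists.

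b) Condition (T1) passes to compact restrictions, so it is sufficient. Suppose that it fails for player $i$ at $z$, and restrict the opponents to $z$.

If $a\prec_z b\prec_z c$ but not $a\prec_z c$, restrict player $i$ to $\{a,b,c\}$. We can delete $a$ in the first round. If instead we delete only $b$, then $a$ can never be deleted.

If $\prec_z$ is transitive, there is a sequence $x_1\prec_z x_2\prec_z\cdots$ with a limit $p$ such that $x_1\prec_z p$ fails. Restrict player $i$ to $\{p,x_1,x_2,\dots\}$. We can delete $x_1$ in the first round. If instead we delete $\{x_n:n\ge2\}$, then $x_1$ can never be deleted.

In both cases there are two different maximal reductions. $\square$

The next theorem is the central step.

**Theorem 2.** *Let $G$ be a qualitative game with any set of players and compact Hausdorff strategy sets. If every $P_i$ satisfies (T1) and (T2), then $G$ has a unique maximal reduction, the same for all three types, and it is nonempty.*

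*Proof.* By Theorem 1 it suffices to find a stable paring. Put $R^0=G$ and $R_j^{\alpha+1}=R_j^\alpha\cap U_j(R^\alpha)$, with intersections at limits. If these parings are never empty, they become constant at a stable paring.

Suppose instead that $\lambda$ is the first ordinal for which $R^\lambda$ is empty. Lemmas 1 and 2 give
$$R_j^{\alpha+1}=U_j(R^\alpha)\ne\emptyset\qquad(j\in I,\ \alpha<\lambda), \tag{2}$$
so $\lambda$ is a limit ordinal. Let $J=\{j:R_j^\lambda=\emptyset\}$.

We shall replace the parings $R^\alpha$ by a decreasing sequence of closed parings, which singles out one player. Conditions (T1) and (T2) for that player will give a contradiction.

*Step 1. The closed parings.* For $j\in J$, put
$$K_j^0=\bigcap_{\alpha<\lambda}\operatorname{cl}R_j^\alpha,$$
which is nonempty by compactness. For $j\notin J$, let $K_j^0$ consist of one point of $R_j^\lambda$.

Given a nonempty closed paring $K^\xi$, let $\alpha(\xi)\le\lambda$ be the least ordinal $\alpha$ such that, for some $j$, the set $K_j^\xi\cap R_j^\alpha$ is not dense in $K_j^\xi$. It exists because $J\ne\emptyset$. Define
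$$K_j^{\xi+1}=\operatorname{cl}\bigl(K_j^\xi\cap R_j^{\alpha(\xi)}\bigr)\qquad(j\in I).$$
At limits take intersections, which are nonempty by compactness.

The sequence decreases strictly. So there are an ordinal $\theta$ and a player $i$ such that $K^\theta$ is nonempty and
$$K_i^{\theta+1}=\emptyset. \tag{3}$$
The components outside $J$ never change, so $i\in J$. From now on, all preferences are those of player $i$.

*Step 2. An increasing family of orders.* For a finite set $F\subseteq G_i\times G_i$, put
$$W(F)=\{z\in G_{-i}:x\prec_z y\text{ for all }(x,y)\in F\}.$$
For $\xi\le\theta$, call a relation on $G_i$ *$\xi$-compatible* if
$$K_{-i}^\xi\subseteq\operatorname{cl}W(F)$$
for each finite set $F$ of its pairs.

Write $x\sqsubset y$ if $y$ dominates $x$ on $R^\alpha$ for some $\alpha<\lambda$. This relation is $0$-compatible. Indeed, for a finite set $F$ of its pairs, $W(F)$ contains some $R_{-i}^\alpha$ with $\alpha<\lambda$, and the closure of that set contains $K_{-i}^0$.

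A $\xi$-compatible relation remains compatible for larger indices. Also, the union of a nested family of $\xi$-compatible relations is $\xi$-compatible. By Zorn's lemma we can therefore choose, recursively for $\xi\le\theta$, a maximal $\xi$-compatible relation $<_\xi$ containing $\sqsubset$ and all $<_\eta$ with $\eta<\xi$.

Each $<_\xi$ is irreflexive, because $W(\{(x,x)\})=\emptyset$ and $K_{-i}^\xi\ne\emptyset$. Since every $\prec_z$ is transitive, the transitive closure of $<_\xi$ is $\xi$-compatible, and so equals $<_\xi$. Thus $<_\xi$ is a strict order. We let $<_{\theta+1}$ be $<_\theta$.

*Step 3. Let $\xi\le\theta$, and let $C$ be an endless $<_\xi$-chain with a cluster point $p\in K_i^\xi\setminus K_i^{\xi+1}$. Then there is $y$ such that $c<_\xi y$ for all $c\in C$.*

We have $p\notin R_i^{\alpha(\xi)}$. So some $y$ dominates $p$ on $R^\beta$, for some $\beta<\alpha(\xi)$. In particular $p\sqsubset y$. By the minimality of $\alpha(\xi)$, the set
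$$D=K_{-i}^\xi\cap R_{-i}^\beta$$
is dense in $K_{-i}^\xi$.

Fix $c\in C$ and $z\in D$. Consider the sets $N\cap W(F)$, where $N$ is a neighborhood of $z$ and $F$ is a finite set of pairs of $<_\xi$. They are nonempty by compatibility, and they generate a filter $\mathcal F$ converging to $z$.

The strict order $\prec_{\mathcal F}$ contains $<_\xi$. Hence $C$ is an endless $\prec_{\mathcal F}$-chain with cluster point $p$, and $p\prec_{\mathcal F}y$. Also $p\prec_z y$, since $z\in R_{-i}^\beta$. By (T2), $c\prec_{\mathcal F}y$.

Consequently, for every such $F$, the set $W(F\cup\{(c,y)\})$ belongs to $\mathcal F$, and its closure contains $z$. As $z\in D$ was arbitrary, this closure contains $K_{-i}^\xi$. So adding $(c,y)$ to $<_\xi$ preserves $\xi$-compatibility. Maximality gives $c<_\xi y$.

*Step 4. For every $\xi\le\theta+1$, each $x\in G_i$ is the least element of an endless $<_\xi$-chain with a cluster point in $K_i^\xi$.*

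We use induction on $\xi$.

Let $\xi=0$. Starting with $x_0=x$, we choose $x_\alpha\in R_i^\alpha$ for $\alpha<\lambda$, so that each earlier term equals $x_\alpha$ or is dominated by it on $R^\alpha$. This is possible by Lemma 2 and (2), because the earlier terms form a chain for dominance on $R^\alpha$.

The terms form a $<_0$-chain $C$ with least element $x$. A greatest element would equal $x_\alpha$ for all large $\alpha$, and so would belong to $R_i^\lambda=\emptyset$. Thus $C$ is endless. For each $c\in C$, the part of $C$ above $c$ meets every $R_i^\alpha$ with $\alpha<\lambda$. By compactness, $C$ has a cluster point in $K_i^0$.

Now let $\xi>0$, and assume the assertion for all smaller ordinals. Consider the pairs $(C,\eta)$ such that $\eta\le\xi$ and $C$ is an endless $<_\eta$-chain with least element $x$ and a cluster point in $K_i^\eta$. Such pairs exist by the case $\xi=0$. Put $(C,\eta)\le(C',\eta')$ if $\eta\le\eta'$ and $C$ is an initial segment of $C'$.

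Take a nonempty totally ordered family of pairs. Let $\bar C$ be the union of its chains and $\bar\eta$ the supremum of its ordinals. Then $\bar C$ is an endless $<_{\bar\eta}$-chain with least element $x$. For $c\in\bar C$ and an ordinal $\eta$ occurring in the family, the closed set
$$K_i^\eta\cap\operatorname{cl}\{c'\in\bar C:c<_{\bar\eta}c'\}$$
is nonempty: it contains a cluster point of $C'$, for any member $(C',\eta')$ with $c\in C'$ and $\eta'\ge\eta$. These sets are directed downward, so they have a common point. That point is a cluster point of $\bar C$ in $K_i^{\bar\eta}$. Hence $(\bar C,\bar\eta)$ is an upper bound of the family.

By Zorn's lemma there is a maximal pair $(C,\eta)$. Suppose that $\eta<\xi$, and let $p\in K_i^\eta$ be a cluster point of $C$.

- If $p\in K_i^{\eta+1}$, then $(C,\eta+1)$ is a larger pair.
- If $p\notin K_i^{\eta+1}$, Step 3 gives $y$ above all of $C$ in $<_\eta$. By the induction hypothesis, $y$ is the least element of an endless $<_\eta$-chain $C'$ with a cluster point in $K_i^\eta$. Then $(C\cup C',\eta)$ is a larger pair.

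Both cases contradict maximality. So $\eta=\xi$, which proves Step 4.

For $\xi=\theta+1$, Step 4 contradicts (3). $\square$

We can now identify the largest class.

**Theorem 3.** *For a hereditary class $\mathcal D$, the following are equivalent.*

a) *Every game over $\mathcal D$ has a unique maximal reduction, the same for all three types, and it is nonempty.*

b) *No two-player game over $\mathcal D$, with countable strategy sets and a continuous payoff for player 2, has an empty $\Rightarrow$-reduction of length $\omega$.*

c) *No member of $\mathcal D$ has a staircase.*

*The payoffs without a staircase form a hereditary class, which is therefore the largest one with property a).*

*Proof.* Lemma 3 and Theorem 2 show that c) implies a). Clearly a) implies b).

Suppose that $u\in\mathcal D$ has a staircase. The $x_n$ are distinct and form a compact set $X'$.

If $z_n=z_0$ for infinitely many $n$, then $u(x_n,z_0)$ is strictly increasing. Restrict $u$ to $X'\times\{z_0\}$ and give player 2 a constant payoff. Deleting $x_0,x_1,\dots$ in turn contradicts b).

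Otherwise $(z_n)$ has a subsequence of distinct terms beginning with $z_0$. Passing to it preserves (1). Restrict $u$ to the two resulting compact sets and give player 2 the payoff of Example 2. That example contradicts b). Thus b) implies c).

Finally, continuous payoffs have no staircase by Lemmas 3 and 4 ii), and a staircase of a restriction of $u$ is a staircase of $u$. $\square$

The conditions are checked player by player, so players of different kinds can be combined freely.

**Corollary 1.** *Let $G$ have compact metrizable strategy sets and at most countably many players, each of whom falls under one of the four cases of Lemma 4. Then $G$ has a unique and nonempty maximal reduction. If all players fall under case i), metrizability and countability are unnecessary.*

The last assertion recovers the uniqueness and nonemptiness in Theorem 9 of [13], for games with property $T$, without convexity.

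**Remark 1.** For incomplete preferences, (T2) cannot be replaced by the absence of staircases. Let $G_1$ consist of two disjoint sequences of distinct points $a_k\to a_0$ and $b_k\to b_0$, and take $G_2$ as in Example 2. Let $\prec_{z_n}$ consist of the two mutually incomparable chains
$$a_0\prec b_1\prec\dots\prec b_{n+1},\qquad b_0\prec a_1\prec\dots\prec a_{n+1}.$$
Condition (T1) holds. There is no staircase, since a sequence rising from either limit point converges to the other. Yet the opponent of Example 2, treating both $a_k$ and $b_k$ as $x_k$, empties the game.

The reductions in [5] and [13] have length at most $\omega$. Under Theorem 3 a), all of them are nonempty and at most one is maximal. We next determine when a maximal one is sure to exist.

**Definition 7.** A payoff $u:X\times Z\to\mathbb R$ is *regular* if:

**(R1)** all the sets $\{z:u(x,z)<u(y,z)\}$ are open;

**(R2)** for all nonempty compact $X'\subseteq X$ and $Z'\subseteq Z$, the strategies in $X'$ that no member of $X'$ dominates against $Z'$ form a nonempty closed set.

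**Theorem 4.** *Let $\mathcal D$ be a hereditary class which contains $(x,z')\mapsto u(x,\pi(z'))$ whenever $u\in\mathcal D$ and $\pi:Z'\to Z$ is a continuous map of compact metrizable spaces. The following are equivalent.*

a) *Every game over $\mathcal D$ has a unique maximal $\to$-reduction, which is nonempty and can be reached in at most $\omega$ rounds.*

b) *Every member of $\mathcal D$ is regular.*

*Proof.* Assume b). If a member had a staircase, (R1) would make $u(x_n,z_0)$ nondecreasing, with a strict first inequality. Its maximizers on $\{x_n:n\ge0\}$ would form either the empty set or a tail omitting $x_0$, contrary to (R2). So Theorem 3 gives uniqueness and nonemptiness.

In each round, delete all strategies dominated by a remaining one. By (R2), the resulting parings $R^n$ are nonempty and compact. If $y\in R_i^\omega$ dominated $x\in R_i^\omega$ on $R^\omega$, then by (R1) and compactness it would do so on some $R^n$, and $x$ would have been deleted. Hence $R^\omega$ is maximal.

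Conversely, assume a). By Theorem 3, no member of $\mathcal D$ has a staircase. So the maximal reduction $M$ of any game over $\mathcal D$ is stable.

We use two auxiliary players, 2 and 3. Both have the strategy set $\{0\}\cup\{2^{-k}:k\ge0\}$, and their payoffs are $-|s_2-s_3/2|$ and $-|s_3-s_2/2|$. Each strategy $2^{-k-1}$ is a best reply to $2^{-k}$. By induction, all $2^{-k}$ with $k\ge n$ survive $n$ rounds in any order. On the other hand, $M_2=M_3=\{0\}$, since otherwise the largest $t>0$ in $M_2\cup M_3$ would be dominated on $M$ by $t/2$.

Suppose that $u\in\mathcal D$ violates (R1). There are $x,y$ and $w_k\to w$ with $u(x,w)<u(y,w)$ and $u(x,w_k)\ge u(y,w_k)$ for all $k$. Give player 1 the strategy set $\{x,y\}$ and the payoff $u(s_1,\pi(s_2))$, where $\pi(2^{-k})=w_k$ and $\pi(0)=w$. Then $x$ survives every finite round, but $x\notin M_1$. This contradicts a).

Suppose that $u$ violates (R2) on $X'\times Z'$. The undominated set is nonempty by Lemma 2. So there are undominated strategies $y_k$ converging to a dominated strategy $y$. Let $E$ be the compact set consisting of $(y,0)$ and all $(y_k,2^{-k})$. Add the following players to players 2 and 3:

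- player 1, with strategy set $X'$ and payoff $u(s_1,s_4)$;
- player 4, with strategy set $Z'$ and a constant payoff;
- player 5, with strategy set $\{0,1\}$ and payoff $s_5\cdot\operatorname{dist}((s_1,s_2),E)$.

Player 4 never loses a strategy. So every $y_k$ is retained, while $y\notin M_1$. At each finite stage some point of $E$ remains available to players 1 and 2, and therefore strategy $0$ of player 5 survives. But $M_1\times M_2$ is disjoint from $E$, so $0\notin M_5$. This again contradicts a). $\square$

In such a class, termination within $\omega$ rounds thus forces ordinal continuity in the opponents' strategies. This is why Theorem 3 allows transfinite reductions.

### 3.5. PRESERVATION OF MAXIMAL ELEMENTS

A further defect noted in [5] is that elimination can create equilibria. The argument used there shows that our conditions exclude this too.

**Theorem 5.** *Under the assumptions of Theorem 2, the game $G$ and its restriction to the maximal reduction $M$ have the same maximal elements.*

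*Proof.* A maximal element of $G$ forms a stable paring by itself. It therefore lies in $M$, and it is maximal there.

Conversely, let $s\in\prod_jM_j$ and suppose that $P_i(s)\ne\emptyset$. Lemma 2, applied to the paring $\{s\}$, gives $y\in P_i(s)\cap U_i(\{s\})$. By monotonicity and Lemma 1, $U_i(\{s\})\subseteq U_i(M)\subseteq M_i$. So $s$ is not maximal in the restricted game. $\square$

## 4. CONCLUDING REMARKS

Consider a strategic game with compact metric strategy sets and at most countably many players. If IESDS is order dependent, has an empty outcome, or ends with new equilibria, then some player's payoff has a staircase. No hereditary class that contains a payoff with a staircase is free of these defects.

The maximality statement concerns classes of payoffs in the sense of Definition 2. An individual game may have a staircase and still reduce well. Conditions that link different players' payoffs, use the product structure of $G_{-i}$, or do not pass to compact restrictions are outside its scope. For incomplete preferences we have shown that (T1) and (T2) are sufficient, and we do not claim that (T2) is necessary. Dominance by mixed strategies is not treated.

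## REFERENCES

[1] K. R. Apt, The many faces of rationalizability, *B.E. Journal of Theoretical Economics* 7(1) (2007), Article 18.

[2] B. D. Bernheim, Rationalizable strategic behavior, *Econometrica* 52 (1984), 1007–1028.

[3] Y.-C. Chen, N. V. Long, X. Luo, Iterated strict dominance in general games, *Games and Economic Behavior* 61 (2007), 299–315.

[4] M. Crescenzi, Nested removal of strictly dominated strategies in infinite games, *Mathematical Social Sciences* (2026), 102552; arXiv:2501.17685.

[5] M. Dufwenberg, M. Stegeman, Existence and uniqueness of maximal reductions under iterated strict dominance, *Econometrica* 70 (2002), 2007–2023.

[6] I. Gilboa, E. Kalai, E. Zemel, On the order of eliminating dominated strategies, *Operations Research Letters* 9 (1990), 85–89.

[7] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *American Journal of Mathematics* 74 (1952), 168–186.

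[8] R. Holzman, The minimax property in infinite two-person win-lose games, arXiv:2310.19314.

[9] N. S. Kukushkin, Maximizing an interval order on compact subsets of its domain, *Mathematical Social Sciences* 56 (2008), 195–206.

[10] B. L. Lipman, A note on the implications of common knowledge of rationality, *Games and Economic Behavior* 6 (1994), 114–129.

[11] X. Luo, X. Qian, C. Qu, Iterated elimination procedures, *Economic Theory* 70 (2020), 437–465.

[12] P. Milgrom, J. Roberts, Rationalizability, learning, and equilibrium in games with strategic complementarities, *Econometrica* 58 (1990), 1255–1277.

[13] M. Patriche, The reduction of qualitative games, arXiv preprint, March 2013.

[14] M. Patriche, On the maximal reduction of games, arXiv:1303.6991.

[15] D. G. Pearce, Rationalizable strategic behavior and the problem of perfection, *Econometrica* 52 (1984), 1029–1050.

[16] M. Sion, P. Wolfe, On a game without a value, in *Contributions to the Theory of Games III*, Annals of Mathematics Studies 39, Princeton, 1957, 299–306.

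[17] T. E. Smith, On the existence of most-preferred alternatives, *International Economic Review* 15 (1974), 184–194.
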